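# The Exact Rate of Dual Descent for Constrained Interpolation from a Convex Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a closed convex subset of a Hilbert space, let $A$ be a bounded operator into a finite-dimensional space, and let $K=C\cap A^{-1}(b)\neq\emptyset$. Deutsch, Li, and Ward gave a dual descent method for computing the best approximation $P_K(x)$ and proved that it converges linearly when $C$ is a polyhedron. We determine its rate for general $C$, assuming that the dual equation has a solution, as it does under the strong CHIP. The errors $e_k$ then satisfy $\sum k^{-1/2}\sup_{l\ge k}e_l<\infty$. Conversely, every nonincreasing sequence with $\sum k^{-1/2}\varepsilon_k<\infty$ is a lower bound for the errors of a problem in $\mathbb R^3$ with one interpolation condition and a Slater point. It is also an eventual lower bound, for a suitable $x$, in *every* feasible problem with $A\ne0$ and constant two-sided bounds in $L_2$ of a bounded interval. When the steps are capped below $2/\|A\|^2$, we characterize the iterates themselves: their bounded linear images are exactly the sequences with $\sum_k(\sum_{l\ge k}\|w_{l+1}-w_l\|^2)^{1/2}<\infty$. The results apply to Dykstra's method for a convex set and an affine subspace of finite codimension.

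## 1. INTRODUCTION

Let $X$ be a real Hilbert space, $C\subset X$ a closed convex set, and $A\ne0$ a bounded linear operator from $X$ into $Y=\mathbb R^m$. Suppose that

$$K:=C\cap A^{-1}(b)\ne\emptyset .$$

The constrained interpolation problem asks for the best approximation $x_*:=P_K(x)$ to a given $x\in X$. Deutsch, Li, and Ward [9] showed that $x_*=P_C(x+A^*y)$ whenever $y$ solves

$$AP_C(x+A^*y)=b. \tag{1.0.1}$$

They also showed that (1.0.1) is solvable for every $x$ exactly when $\{C,A^{-1}(b)\}$ has the strong conical hull intersection property (strong CHIP), and that this holds if $b\in\operatorname{ri}A(C)$ [9, Theorems 3.2 and 3.12]. To solve the equation they proposed the following method [9, Algorithm 6.4].

**Algorithm 1.1.** Fix $0\le\alpha<1$, $\beta>0$, and $y_0\in Y$. For $k=0,1,\dots$:

(1) Put $x_k=P_C(x+A^*y_k)$ and $d_k=b-Ax_k$.

(2) Choose $t_k>0$ with $-\alpha\|d_k\|^2\le\langle d_k,AP_C(x+A^*(y_k+t_kd_k))-b\rangle\le0$.

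(3) Put $s_k=\min\{t_k,\beta\}$ and $y_{k+1}=y_k+s_kd_k$.

We set $s_k=\beta$ if $d_k=0$ or if no such $t_k$ exists. Any sequence generated in this way is called a *run*. Theorem 6.5 of [9] gives linear convergence for polyhedral $C$. Its authors note that the algorithm makes sense for every $C$, although their analysis does not extend to that case.

The purpose of this paper is to determine what remains of that theorem for general $C$. The answer is governed by the condition

$$\sum_{k\ge0}\frac{\varepsilon_k}{\sqrt{k+1}}<\infty. \tag{1.0.2}$$

*Among problems for which (1.0.1) is solvable, a nonincreasing sequence $(\varepsilon_k)$ can be a lower bound for $\|x_k-x_*\|$ if and only if it satisfies (1.0.2).* Thus the errors can stay above $k^{-1/2}(\log k)^{-1-\delta}$ for any $\delta>0$, but never above a positive multiple of $k^{-1/2}(\log k)^{-1}$. This statement has four parts.

1. The upper bound holds for all $C$, $m$, $\alpha$, and $\beta$ (Theorem 3.1).

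2. For $\beta\|A\|^2<2$, it is the consequence of a single restriction on the increments of the iterates. Every sequence that obeys this restriction occurs as a component of the iterates of some problem (Theorem 3.4).

3. The lower bound is attained in $\mathbb R^3$, with $A^{-1}(b)$ a plane through an interior point of a convex body (Corollary 3.5).

4. For constant two-sided bounds in $L_2$ of a bounded interval, *every* $A\neq0$ and every feasible $b$ give a worst case, for suitable $x$ (Theorem 4.1). This includes the worked example of [9].

The standard estimate for the primal iterates of a dual gradient method is $O(k^{-1/2})$; see Beck and Teboulle [2]. It improves to $o(k^{-1/2})$ by the $o(1/k)$ bound of Lee and Wright [14] for function values. Faster rates are known under structural hypotheses on the sets [8, 17].

The closest earlier work is that of Siegel and Wojtowytsch [15]. They used the finite length of convex gradient flows in $\mathbb R^m$ to describe the possible decay of function values, obtaining in particular $\liminf t\log^2t\,(f(y(t))-\min f)=0$. We borrow their idea of turning finite length into a rate. Finite length is known for gradient descent with short steps or suitable backtracking [3, 12]. For such steps our upper bound is essentially a discrete form of their argument, but Algorithm 1.1 allows longer steps and needs a further device. Our main contributions are the converse results. These concern the primal iterates, which can converge much faster than a lower bound on the dual function values would suggest.

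Section 2 collects facts about the dual function. Section 3 contains the upper bound and the characterization of the iterates. Section 4 treats pointwise bounds in $L_2$, and Section 5 treats Dykstra's method.

Throughout, $L:=\|A\|^2$. For a sequence $w=(w_k)_{k\geq 0}$ in a Hilbert space, put

$$V(w):=\sum_{k\ge0}\Big(\sum_{l\ge k}\|w_{l+1}-w_l\|^2\Big)^{1/2}.$$

We use Cauchy condensation in the following form. If $\varepsilon_k\geq0$ is nonincreasing, $\theta>1$, and $n_j$ are nonnegative integers with $n_j/\theta^j$ tending to a positive limit, then (1.0.2) is equivalent to $\sum_j\theta^{j/2}\varepsilon_{n_j}<\infty$. We also need a classical fact about projections.

**THEOREM 1.2.** *A point $z\in C$ equals $P_C(u)$ if and only if $\langle u-z,z'-z\rangle\le0$ for all $z'\in C$. Consequently, $\|P_Cu-P_Cu'\|^2\le\langle P_Cu-P_Cu',u-u'\rangle$.*

## 2. THE DUAL FUNCTION

The two lemmas of this section are standard, and we include their short proofs. Define

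$$\Phi(y):=\tfrac12\|x_*-x\|^2+\max_{z\in C}\{\langle y,Az-b\rangle-\tfrac12\|z-x\|^2\}.$$

**LEMMA 2.1.** *The function $\Phi$ is convex, and its gradient $AP_C(x+A^*y)-b$ is $L$-Lipschitz. Moreover,*

$$\|P_C(x+A^*y)-x_*\|^2\le2\Phi(y), \tag{2.1.1}$$

*and $\Phi$ vanishes at every solution of (1.0.1).*

*Proof.* Up to a term independent of $z$, the expression in braces is $-\frac12\|z-x-A^*y\|^2$. It is therefore maximized at $z(y):=P_C(x+A^*y)$. By Theorem 1.2, its maximum exceeds its value at any $z\in C$ by at least $\frac12\|z-z(y)\|^2$. Taking $z=x_*$ gives (2.1.1).

The vector $Az(y)-b$ is a subgradient of $\Phi$ and is $L$-Lipschitz in $y$, so it is the gradient. If it vanishes, then $z(y)\in K$ and $2\Phi(y)=\|x_*-x\|^2-\|z(y)-x\|^2\le0$. ∎

For a given run, write

$$\Phi_k:=\Phi(y_k),\qquad\sigma:=\min\{\beta,(1-\alpha)/L\},\qquad\kappa:=2\beta^2/\sigma.$$

**LEMMA 2.2.** *Every run satisfies*

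$$\sigma\le s_k\le\beta,\qquad\Phi_k-\Phi_{k+1}\ge\tfrac\sigma2\|d_k\|^2. \tag{2.2.1}$$

*If $p<q$ and $\Phi(v)\le\Phi_q$, then*

$$\|y_q-v\|^2+2\sigma\sum_{k=p}^{q-1}(\Phi_k-\Phi(v))\le\|y_p-v\|^2+\kappa(\Phi_p-\Phi_q). \tag{2.2.2}$$

*Proof.* Suppose $d_k\neq0$. The derivative of $t\mapsto\Phi(y_k+td_k)$ is at most $-(1-Lt)\|d_k\|^2$, so $t_k\ge(1-\alpha)/L$. This derivative is nonpositive on $[0,s_k]$. Hence

$$\Phi_{k+1}\le\Phi(y_k+\sigma d_k)\le\Phi_k-\tfrac\sigma2\|d_k\|^2.$$

By convexity and (2.2.1),

$$\|y_{k+1}-v\|^2\le\|y_k-v\|^2-2s_k(\Phi_k-\Phi(v))+\kappa(\Phi_k-\Phi_{k+1}).$$

Summing gives (2.2.2). ∎

Inequalities such as (2.2.2) are familiar from the quasi-Fejér analysis of steepest descent [5]. A sequence $(u_j)$ is called *self-contracted* if $\|u_{j+1}-u_n\|\le\|u_j-u_n\|$ whenever $j<n$. The next result is the theorem of Daniilidis, David, Durand-Cartagena, and Lemenant [6], applied to the curve $t\mapsto u_{\lfloor t\rfloor}$.

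**THEOREM 2.3.** *There is a constant $c_d$ such that every bounded self-contracted sequence in $\mathbb R^d$ satisfies $\sum_j\|u_{j+1}-u_j\|\le c_d\operatorname{diam}\{u_j\}$.*

## 3. MAIN RESULTS

We begin with the upper bound. The idea is to pass to a subsequence of the dual iterates and make it self-contracted by adding one coordinate.

**THEOREM 3.1.** *For any run, the following statements are equivalent:*

(1) *Equation (1.0.1) has a solution;*

(2) $\sum_k(\Phi_k/(k+1))^{1/2}<\infty$;

(3) $\sum_k\|Ax_k-b\|<\infty$.

*If they hold, then $y_k$ converges to a solution. Moreover, for every solution $y_*$,*

$$\sum_{k\ge0}\frac{\sup_{l\ge k}\|x_l-x_*\|}{\sqrt{k+1}}\le c\,\|A\|\,\|y_0-y_*\|, \tag{3.1.1}$$

*where $c$ depends only on $m$, $\alpha$, and $\beta L$.*

*Proof.* Suppose (1) holds, and put $\rho=\|y_0-y_*\|$. Then $\Phi_0\le L\rho^2/2$. Taking $v=y_*$ in (2.2.2) shows that $\Phi_k\to0$ and

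$$\|y_k-y_*\|^2\le\rho^2+\kappa\Phi_0. \tag{3.1.2}$$

Let $k_0=0$, and let $k_{j+1}$ be the first $k>k_j$ with $\Phi_k\le\Phi_{k_j}/4$. Put

$$a_j=\Phi_{k_j}^{1/2},\qquad T_j=k_{j+1}-k_j,\qquad u_j=(y_{k_j},\sqrt{2\kappa}\,a_j)\in\mathbb R^{m+1}.$$

We claim that $(u_j)$ is self-contracted. The required inequality is trivial for $n=j+1$, so let $n\ge j+2$. By (2.2.2),

$$\|y_{k_{j+1}}-y_{k_n}\|^2\le\|y_{k_j}-y_{k_n}\|^2+\kappa(a_j^2-a_{j+1}^2).$$

Since $2a_n\le a_{j+1}\le a_j$,

$$(a_j-a_n)^2-(a_{j+1}-a_n)^2=(a_j-a_{j+1})(a_j+a_{j+1}-2a_n)\ge\tfrac12(a_j^2-a_{j+1}^2).$$

These two inequalities prove the claim.

Next apply (2.2.2) with $p=k_j$, $q=k_{j+1}$, and $v=y_{k_{j+2}}$. For $p\le k<q$ we have $\Phi_k\ge a_j^2/4$, while $\Phi(v)\le a_j^2/16$. Since also $a_j-a_{j+2}\ge3a_j/4$, we obtain

$$\tfrac{3\sigma}8T_ja_j^2\le\|y_{k_j}-y_{k_{j+2}}\|^2+\kappa a_j^2\le\|u_j-u_{j+2}\|^2.$$

Theorem 2.3 now gives

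$$\sum_k\Big(\frac{\Phi_k}{k+1}\Big)^{1/2}\le2\sum_ja_j\sqrt{T_j}\le4\Big(\frac8{3\sigma}\Big)^{1/2}c_{m+1}\operatorname{diam}\{u_j\}.$$

By (3.1.2), the diameter is at most $\rho$ times a constant depending on $\kappa L$. Both $\kappa L$ and $\sigma L$ depend only on $\alpha$ and $\beta L$. This proves (2). It also proves (3.1.1), because $\sup_{l\ge k}\|x_l-x_*\|\le(2\Phi_k)^{1/2}$ by (2.1.1).

Suppose (2) holds. By (2.2.1) and the Cauchy–Schwarz inequality,

$$\sum_{n\le k<2n}\|d_k\|\le(2n\Phi_n/\sigma)^{1/2}.$$

Summing over $n=2^j$ and using condensation gives (3).

Finally, (3) implies that $y_k$ converges and $d_k\to0$. The limit solves (1.0.1). ∎

*Remark.* Together with [9, Theorem 3.2], this shows that $\{C,A^{-1}(b)\}$ has the strong CHIP if and only if the residuals of the algorithm are summable for every $x$.

We turn to the converse. We shall prescribe the iterates first and then build a set that produces them, as is done for functions in convex interpolation theory [16]. The difficulty is that Theorem 1.2 imposes an inequality on every pair of iterates, while $V$ involves only consecutive ones. The following lemma bridges this gap by means of a maximal function. For $0\le k<l$, put

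$$n(k,l):=\min\{l-k,k+1\}.$$

**LEMMA 3.2.** *Suppose $V(w)<\infty$. Then $w$ converges, and there are numbers $\mu_i\ge0$ with $\sum_r(\sum_{i\ge r}\mu_i^2)^{1/2}<\infty$ such that*

$$\|w_l-w_k\|\le n(k,l)\,\mu_i\qquad\text{whenever }k<l\text{ and }k\le i<k+n(k,l). \tag{3.2.1}$$

*Proof.* Put $c_j=\|w_{j+1}-w_j\|$. For $n\geq1$,

$$\sum_{n\le j<2n}(j+1)^{1/2}c_j\le\sqrt2\,n\Big(\sum_{j\ge n}c_j^2\Big)^{1/2}.$$

Summing over dyadic $n$ shows that $\sum_j(j+1)^{1/2}c_j<\infty$. In particular, $w$ converges.

Let $\mu_i$ be the supremum of $\|w_l-w_k\|/n(k,l)$ over the pairs allowed in (3.2.1). Each such pair has $k\ge i/2$. If $n(k,l)=l-k$, the quotient is at most the average of $c_j$ over $k\le j<l$, an interval that contains $i$. Otherwise it is at most $2(i+2)^{-1}\sum_{j\ge i/2}c_j$.

Let $\mathcal M$ be the uncentered maximal operator on sequences, which is bounded on $\ell_2$ [13]. For $i\ge r$ we have shown that

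$$\mu_i\le\big(\mathcal M(c\,\chi_{\{j\ge r/2\}})\big)_i+\frac2{i+2}\sum_{j\ge r/2}c_j.$$

Hence

$$\Big(\sum_{i\ge r}\mu_i^2\Big)^{1/2}\le\|\mathcal M\|\Big(\sum_{j\ge r/2}c_j^2\Big)^{1/2}+\frac2{\sqrt{r+1}}\sum_{j\ge r/2}c_j.$$

The sum of the right side over $r$ is at most $2\|\mathcal M\|V(w)+4\sum_j(2j+1)^{1/2}c_j$, which is finite. ∎

The next lemma supplies the residuals of the problem to be constructed.

**LEMMA 3.3.** *Let $(\mu_i)$ be as in Lemma 3.2, and let $0<\gamma\le1$. There is a nonincreasing summable sequence $p_k\ge0$ such that, for all $k$,*

$$p_k-p_{k+1}\le\frac\gamma3p_k,\qquad p_{2k}\ge\frac{p_k}6,\qquad p_k^2-p_{k+1}^2\ge\frac{36}\gamma\mu_k^2. \tag{3.3.1}$$

*Proof.* Put $\tau_r=(\sum_{i\ge r}\mu_i^2)^{1/2}$. For an integer $N\ge1$, define

$$\pi_k=\sum_{r\ge0}(\tau_r-\tau_{r+1})\min\Big\{1,\Big(\frac{r+N}{k+N}\Big)^2\Big\}.$$

Then $\pi_k\ge\tau_k$, the sequence $\pi_k$ is nonincreasing, and $(k+N)^2\pi_k$ is nondecreasing. Also,

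$$\sum_k\pi_k\le(N+1)\sum_r(r+1)(\tau_r-\tau_{r+1})=(N+1)\sum_r\tau_r<\infty.$$

Let $p_k=6\gamma^{-1/2}(\tau_k^2+N^2\pi_k^2)^{1/2}$. This sequence is nonincreasing and summable, and it satisfies the last inequality in (3.3.1). For $l\ge k$,

$$p_l\ge\frac N{\sqrt{N^2+1}}\Big(\frac{k+N}{l+N}\Big)^2p_k.$$

The other two inequalities follow when $N$ is large. ∎

We can now describe all linear images of the iterates.

**THEOREM 3.4.** *Fix $0\le\alpha<1$ and $\beta>0$, and let $w$ be a sequence in a Hilbert space $H$. The following statements are equivalent:*

(1) $V(w)<\infty$;

(2) *There are a problem with $\beta\|A\|^2<2$ for which (1.0.1) is solvable, a run for that problem, and a bounded linear map $T:X\to H$ with $Tx_k=w_k$ for all $k$;*

(3) *For each $y_0\in\mathbb R$, there is a problem with $X=\mathbb R\oplus H\oplus\mathbb R$, $m=1$, $\beta\|A\|^2=1-\alpha$, $C$ bounded, and $A^{-1}(b)\cap\operatorname{int}C\ne\emptyset$, such that in every run from $y_0$ the $H$-component of $x_k$ is $w_k$ for all $k$.*

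*Proof.* In (3) we have $b\in\operatorname{int}A(C)$, so (1.0.1) is solvable. Thus (3) implies (2).

Suppose (2) holds. Since $A(x_{l+1}-x_l)=d_l-d_{l+1}$, Theorem 1.2 gives

$$\|x_{l+1}-x_l\|^2\le s_l\langle d_l,d_l-d_{l+1}\rangle.$$

Therefore

$$\|d_l\|^2-\|d_{l+1}\|^2=2\langle d_l,d_l-d_{l+1}\rangle-\|d_l-d_{l+1}\|^2\ge(2/\beta-L)\|x_{l+1}-x_l\|^2.$$

Summing over $l\ge k$ and then using Theorem 3.1, we obtain

$$V(w)\le\|T\|(2/\beta-L)^{-1/2}\sum_k\|d_k\|<\infty.$$

This proves (1).

Now suppose (1) holds. Put $\gamma=1-\alpha$, take $(p_k)$ from Lemma 3.3, and define

$$q_i=p_i-p_{i+1},\qquad\eta_k=\gamma\sum_{i\ge k}p_i,\qquad v_k=\sum_{i\ge k}\frac{\eta_i+\eta_{i+1}}2\,q_i.$$

For all $k$ and $l$, let $D(k,l)=v_l-v_k-\eta_k(p_l-p_k)$. If $k<l$, then

$$\begin{aligned}D(k,l)&=\gamma\sum_{i=k}^{l-1}q_i\,(p_k+\dots+p_{i-1}+\tfrac12p_i),\\ D(l,k)&=\gamma\sum_{i=k}^{l-1}q_i\,(\tfrac12p_i+p_{i+1}+\dots+p_{l-1}).\end{aligned} \tag{3.4.1}$$

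We estimate these quantities in two ways. First, $\gamma p_j\ge3q_j$, so both are at least $\frac32(\sum_{i=k}^{l-1}q_i)^2=\frac32(p_k-p_l)^2$.

Second, let $n=n(k,l)$, and keep in (3.4.1) only the products $q_ip_j$ with $k\le i,j<k+n$. Their coefficients add up to $\gamma n^2/2$ in each line. Since $j\le2k$, we have $p_j\ge p_k/6\ge p_i/6$. By (3.3.1) and (3.2.1),

$$q_ip_j\ge\frac{p_i^2-p_{i+1}^2}{12}\ge\frac3\gamma\mu_i^2\ge\frac{3\|w_l-w_k\|^2}{\gamma n^2}.$$

Both quantities are therefore at least $\frac32\|w_l-w_k\|^2$. Averaging the two estimates gives

$$D(k,l)\ge\tfrac34\big((p_l-p_k)^2+\|w_l-w_k\|^2\big)\qquad\text{for all }k,l. \tag{3.4.2}$$

For a large constant $R$, define

$$h_k=(R^2+2v_k-p_k^2-\|w_k\|^2)^{1/2},\qquad z_k=(p_k,w_k,h_k)\in X.$$

The sequences $v$, $p$, and $w$ are bounded, and $|v_l-v_k|\le\eta_0|p_l-p_k|$. Hence $|h_l^2-h_k^2|$ is at most $|p_l-p_k|+\|w_l-w_k\|$ times a constant independent of $R$, $k$, and $l$. We can thus fix $R$ so large that $h_k\ge1$ and

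$$(h_l-h_k)^2\le\tfrac12\big((p_l-p_k)^2+\|w_l-w_k\|^2\big)\qquad\text{for all }k,l.$$

Let $e=(1,0,0)$. Since $\|z_k\|^2=R^2+2v_k$, it follows from (3.4.2) that

$$\langle\eta_ke-z_k,z_l-z_k\rangle=\tfrac12\|z_l-z_k\|^2-D(k,l)\le0.$$

Every $z_l$ therefore belongs to the closed convex set

$$C_0=\bigcap_k\{z\in X\mid\langle\eta_ke-z_k,z-z_k\rangle\le0\}.$$

The normals $\eta_ke-z_k$ are bounded, and their last coordinates are at most $-1$. So $(0,0,R')\in\operatorname{int}C_0$ for large $R'$. Let $C$ be the intersection of $C_0$ with a closed ball whose interior contains this point and all the $z_k$. By Theorem 1.2,

$$P_C(\eta_ke)=z_k.$$

Finally, put $Az=(\gamma/\beta)^{1/2}\langle z,e\rangle$, $b=0$, and $x=\eta_0e-A^*y_0$. Then $\sigma=\beta$, so every run has $s_k=\beta$. If $x+A^*y_k=\eta_ke$, then $x_k=z_k$ and

$$x+A^*y_{k+1}=(\eta_k-\gamma p_k)e=\eta_{k+1}e.$$

By induction, $x_k=z_k$ for all $k$. This proves (3). ∎

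**COROLLARY 3.5.** *Fix $\alpha$, $\beta$, and $y_0\in\mathbb R$. For a nonincreasing sequence $\varepsilon_k\ge0$, the following statements are equivalent:*

(1) *Condition (1.0.2) holds;*

(2) *There is a problem with $X=\mathbb R^3$, $m=1$, $C$ compact, and $A^{-1}(b)\cap\operatorname{int}C\neq\emptyset$, for which every run from $y_0$ satisfies $\|x_k-x_*\|\ge\varepsilon_k$ for all $k$.*

*Proof.* Theorem 3.1 shows that (2) implies (1). Conversely, put

$$w_k=2\sum_{j\ge0}\varepsilon_{2^j-1}\,(1-k/2^{j+2})_+.$$

The sequence $((1-k/n)_+)_k$ has $V\le\sqrt n$. By Minkowski's inequality and condensation,

$$V(w)\le4\sum_j2^{j/2}\varepsilon_{2^j-1}<\infty.$$

Also $w_k\to0$. If $2^j-1\le k<2^{j+1}-1$, the $j$th term alone gives $w_k\ge\varepsilon_k$. Apply Theorem 3.4 with $H=\mathbb R$. Since $x_k\to x_*$, the middle coordinate of $x_*$ is zero, and so $\|x_k-x_*\|\ge w_k$. ∎

*Remarks.* (1) Dimension three cannot be lowered. If $\dim X\le2$ and $b\in\operatorname{ri}A(C)$, then $\|x_k-x_*\|=O(\|d_k\|)$, so the errors are summable. This is clear when $A$ is injective or $A(C)$ is a point. Otherwise, the sets $C\cap A^{-1}(b')$ are parallel intervals whose finite endpoints are convex or concave functions of $b'$, hence Lipschitz near $b$. The estimate follows because $x_k$ is the best approximation to $x$ from $C\cap A^{-1}(Ax_k)$.

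(2) Theorem 3.4 describes the iterates only when $\beta\|A\|^2<2$. We do not know the corresponding class of sequences for longer steps. Theorem 3.1 and the results of the next section have no such restriction.

## 4. POINTWISE BOUNDS IN $L_2$

The set in Theorem 3.4 was built to fit the sequence. We now show that the same lower bounds occur when $C$, $A$, and $b$ are given in advance and only $x$ may be chosen.

Let $\Omega$ be a bounded interval, let $0<M<\infty$, and put

$$X=L_2(\Omega),\qquad C=\{z\in X\mid0\le z\le M\text{ a.e.}\},\qquad Az=\int_\Omega z\varphi,$$

where $0\ne\varphi\in L_2(\Omega;\mathbb R^m)$. Every nonzero bounded operator into $\mathbb R^m$ has this form, and other constant bounds reduce to these by translation. The projection $P_C$ is pointwise truncation to $[0,M]$.

**THEOREM 4.1.** *Fix such $C$ and $A$, any $b\in A(C)$, and any $\alpha$, $\beta$, and $y_0$. For a nonincreasing sequence $\varepsilon_k\ge0$, the following statements are equivalent:*

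(1) *Condition (1.0.2) holds;*

(2) *There is $x\in X$ for which (1.0.1) is solvable and every run from $y_0$ satisfies $\|x_k-x_*\|\ge\varepsilon_k$ for all sufficiently large $k$.*

*If $\varphi$ is bounded, then $x$ can be chosen bounded. The lower bound in (2) holds for all step lengths $s_k\in[0,\beta]$, however they are selected.*

*Proof.* Theorem 3.1 shows that (2) implies (1). Suppose (1) holds.

The set $K$ is weakly compact and convex, so it has an extreme point $z_*$. As in the usual proof of Lyapunov's theorem, $z_*$ takes only the values $0$ and $M$. Indeed, suppose $\delta\le z_*\le M-\delta$ on a set of positive measure. That set supports a nonzero bounded function annihilated by $A$, which contradicts extremality. After the substitution $z\mapsto M-z$ if necessary, we may assume that

$$G=\{t\in\Omega\mid z_*(t)=0,\ \varphi(t)\ne0\}$$

has positive measure.

We first find small sets on which $\varphi$ is nearly constant. Choose a closed cube $Q_0\not\ni0$ with $\nu:=|G\cap\varphi^{-1}(Q_0)|>0$. Repeated bisection gives nested closed cubes $Q_n$, shrinking to a point $a\ne0$, with

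$$|G\cap\varphi^{-1}(Q_n)|\ge2^{-mn}\nu.$$

For large $j$, choose $E_j'\subset G\cap\varphi^{-1}(Q_{\lfloor j/m\rfloor})$ of measure $2\cdot4^{-j}$. Then choose $E_j\subset E_j'\setminus\bigcup_{i>j}E_i'$ of measure $4^{-j}$. The sets $E_j$ are disjoint, and for some constant $c>0$,

$$\|\varphi(t)-a\|\le\delta_j:=c\,2^{-j/m}\qquad(t\in E_j).$$

Dividing $A$ and $b$ by $\|a\|$, and multiplying $y_k$ by $\|a\|$ and $s_k$ and $\beta$ by $\|a\|^2$, leaves the $x_k$ unchanged. We may therefore assume that $\|a\|=1$.

Put $n_j=\lceil4^{j-3}/\beta\rceil$, and define

$$h_j=\sum_{i\ge0}2^{-|i-j|}\big(4\delta_i+2^{i+4}\varepsilon_{n_i}\big),\qquad\theta_j=\sum_{i\ge j}h_i.$$

By condensation, $(h_j)$ is summable. Moreover,

$$\tfrac12h_j\le h_{j+1}\le2h_j,\qquad h_j\ge4\delta_j,\qquad h_j\ge2^{j+4}\varepsilon_{n_j}. \tag{4.1.1}$$

Fix $J$ so large that $E_j$ is defined for all $j\ge J$, and that $\delta_J\le\frac12$, $\theta_J\le\min\{\frac14,M\}$, and $4^J\ge4\beta$. Define $u\in X$ by

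$$u(t)=\begin{cases}-\theta_j-\delta_j,&t\in E_j,\ j\ge J,\\ -\|\varphi(t)\|,&\text{at the other points where }z_*(t)=0,\\ M+\|\varphi(t)\|,&\text{where }z_*(t)=M.\end{cases}$$

Let $y_*=y_0-\theta_Ja$ and $x=u-A^*y_*$. Then $P_C(x+A^*y_*)=z_*\in K$. Thus $y_*$ solves (1.0.1) and $x_*=z_*$. Clearly $x$ is bounded if $\varphi$ is.

Write $\eta_k=y_k-y_*$, $r_k=\langle a,\eta_k\rangle$, and $I_j=(\theta_{j+1},\theta_j]$. Suppose for the moment that

$$\|\eta_k\|\le1\quad\text{and}\quad r_k\in I_j\text{ for some }j\ge J. \tag{4.1.2}$$

The function $f=x_k-x_*$ is then nonnegative and vanishes off the sets $E_i$. On $E_i$,

$$\min\{M,(r_k-\theta_i-2\delta_i)_+\}\le f\le(r_k-\theta_i)_+. \tag{4.1.3}$$

Thus $f=0$ on $E_i$ for $i\le j$. For $i>j$, we have $f\le h_j+\dots+h_{i-1}\le2^{i-j}h_j$ on $E_i$. Consequently,

$$S:=\int_\Omega f\le\sum_{i>j}4^{-i}2^{i-j}h_j=4^{-j}h_j.$$

Since $d_k=-\int f\varphi$, we have $\|d_k+Sa\|\le S/2$. It follows that

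$$0\le r_k-r_{k+1}\le2\beta4^{-j}h_j\le h_{j+1},\qquad\|\eta_{k+1}-\eta_k\|\le3(r_k-r_{k+1}). \tag{4.1.4}$$

In particular, $r_{k+1}\in I_j\cup I_{j+1}$.

Now (4.1.2) holds for $k=0$, with $r_0=\|\eta_0\|=\theta_J$. If it holds up to $k$, then (4.1.4) gives

$$\|\eta_{k+1}\|\le\theta_J+3(r_0-r_{k+1})\le4\theta_J\le1.$$

So (4.1.2) holds for every $k$.

Each step that covers part of $I_j$ starts in $I_{j-1}$ or $I_j$. By (4.1.1) and (4.1.4), it decreases $r_k$ by at most $16\beta4^{-j}h_j$. Crossing $I_j$, which has length $h_j$, therefore takes at least $4^{j-2}/\beta$ steps. Hence

$$r_k\in I_j\text{ and }j>J\quad\Longrightarrow\quad k\ge n_j. \tag{4.1.5}$$

On the other hand, if $r_k\in I_j$, then (4.1.3) and (4.1.1) give $f\ge h_{j+1}/2\ge h_j/4$ on $E_{j+2}$. Therefore

$$\|x_k-x_*\|\ge2^{-j-4}h_j\ge\varepsilon_{n_j}.$$

With (4.1.5), this proves that $\|x_k-x_*\|\ge\varepsilon_k$ for all $k\ge n_J$. Only the bounds $0\le s_k\le\beta$ were used. ∎

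**COROLLARY 4.2.** *In the setting of Theorem 4.1, suppose $b\in\operatorname{ri}A(C)$. For every $x$ and every run,*

$$\|x_k-x_*\|=o(k^{-1/2})\qquad\text{and}\qquad\liminf_{k\to\infty}\sqrt k\,\log k\,\|x_k-x_*\|=0.$$

*However, for any positive sequence $\omega_k\to\infty$, there is an $x$ for which every run satisfies $\limsup_k\omega_k\sqrt k\,\|x_k-x_*\|=\infty$.*

*Proof.* The first two assertions follow from (3.1.1), since $\sup_{l\ge k}\|x_l-x_*\|$ is nonincreasing. For the last, choose $k_j\uparrow\infty$ with $\omega_{k_j}\ge4^j$. Apply Theorem 4.1 to

$$\varepsilon_k=\sum_{j:\,k_j\ge k}2^{-j}(k_j+1)^{-1/2},$$

which is nonincreasing and satisfies (1.0.2). ∎

**EXAMPLE 4.3.** In [9, Example 5.1], $\Omega=[0,3]$, $M=10$, and the components of $\varphi$ are two hat functions. Take the interior data point $b=(5,5)$ considered there, and fix $\alpha$, $\beta$, and $y_0$. For each $\delta>0$, there is a bounded function $x$ such that

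$$\|x_k-P_K(x)\|\ge k^{-1/2}(\log k)^{-1-\delta}\qquad\text{for all large }k.$$

No $x\in L_2[0,3]$ has this property with $\delta=0$. Thus the linear rate of [9, Theorem 6.5] fails even in this example, although it holds whenever $C$ is replaced by a feasible finite-dimensional box.

## 5. AN APPLICATION TO DYKSTRA'S METHOD

Dykstra's method [4] is suggested in [9] as another way to compute $P_K(x)$. Write the affine subspace as $B=A^{-1}(b)$ with $AA^*=I$. No correction term is needed for $B$, so the method reads

$$x_k=P_C(u_k+q_k),\qquad q_{k+1}=u_k+q_k-x_k,\qquad u_{k+1}=P_B(x_k),$$

with $u_0=x$ and $q_0=0$. Since $P_B(x_k)=x_k+A^*d_k$, we have $u_k+q_k=x+A^*y_k$, where $y_0=0$ and $y_{k+1}=y_k+d_k$. This well-known dual form (cf. [11]) is Algorithm 1.1 with $\alpha=0$ and $\beta=1$. For these parameters, the operator constructed in Theorem 3.4 also satisfies $AA^*=I$. Section 3 therefore gives the following result.

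**COROLLARY 5.1.** *Let $B$ be a closed affine subspace of finite positive codimension that meets $C$, and suppose $\{C,B\}$ has the strong CHIP. Then Dykstra's iterates satisfy*

$$V((x_k))<\infty\qquad\text{and}\qquad\sum_k\frac{\sup_{l\ge k}\|x_l-P_{C\cap B}(x)\|}{\sqrt{k+1}}<\infty.$$

*Conversely, every real sequence $w$ with $V(w)<\infty$ is one coordinate of Dykstra's iterates for some $x$, some convex body in $\mathbb R^3$, and some plane through its interior. Every nonincreasing sequence satisfying (1.0.2) is a lower bound for the errors of such a problem.*

*Remarks.* (1) For a convex body and a plane through its interior, plain alternating projections converge linearly to *some* point of the intersection [1]. Corollary 5.1 gives the exact cost, for Dykstra's method, of finding the *nearest* point.

(2) Our lower bounds concern gradient steps of bounded length. They do not apply to accelerated methods [2], to Newton's method [10], or to bisection when $m=1$. They also differ from arbitrarily slow convergence [7], which Theorem 3.1 rules out whenever (1.0.1) is solvable.
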